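# On the Local Convergence of the Gauss–Newton Method under a Lipschitz Condition in the Mean

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the Gauss–Newton method for a locally Lipschitz map from $\mathbb R^n$ to $\mathbb R^m$ whose Jacobian is only assumed to have bounded variation. The solution ranges over a set on which the Jacobian has full column rank and a pseudoinverse bounded by $b$. The method starts at a fixed displacement, of length at most $r$, from the solution. Let $L$ be the total variation of the Jacobian divided by the volume of that set. For zero residual we prove R–quadratic convergence for all but a fraction $O(n^4bLr)$ of the solutions. Hence almost every full rank, zero residual solution attracts a set of starting points of density one, even if it has no convergence ball. For residuals obtained by projecting a fixed vector of length at most $c$, the error bound $2^{-k}r$ holds for $T$ steps outside a fraction $O(n^4bL(r+bcT))$. Examples in dimensions one and two show that both terms, and the factor $T$, are needed. The regularity hypothesis is sharp: for every mean modulus of continuity $\omega$ with $\omega(t)/t\to\infty$ as $t\to0$, there is a scalar equation for which the method breaks down for almost every right–hand side in $(0,1)$ and almost every starting point.

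**AMS (MOS) Subject Classification Codes:** 65H10, 49M15, 26B30, 42B25

**Key Words:** Gauss–Newton Method, Local Convergence, Bounded Variation, Maximal Function, Piecewise Affine Equations.

## 1. Introduction

Let $D\subseteq\mathbb R^n$ be open, let $F:D\to\mathbb R^m$ $(m\ge n)$ be locally Lipschitz, and let $y\in\mathbb R^m$. We wish to compute a solution $x^\star$ of

$$F'(x)^T\,(F(x)-y)=0, \tag{1.1}$$

the stationarity equation of the least squares problem

$$\min_{x\in D}\ \tfrac12\,\|F(x)-y\|^2. \tag{1.2}$$

Write $A^+=(A^TA)^{-1}A^T$ for a matrix $A$ of rank $n$. The Gauss–Newton method is

$$x_{k+1}=x_k+F'(x_k)^+\,(y-F(x_k))\qquad(k\ge0). \tag{1.3}$$

For $m=n$ it is Newton's method. We say that it *breaks down* if it reaches a point where $F'$ does not exist or has rank less than $n$.

The local theory of (1.3) has advanced by weakening the Lipschitz condition on $F'$. Dedieu and Shub [7] gave point estimates for analytic maps. Li, Zhang and Jin [10] used Wang's Lipschitz conditions with average [14], and Ferreira, Gonçalves and Oliveira [8] used majorant functions. Argyros and Hilout [2] enlarged the convergence ball of [10] by giving a separate role to the center–Lipschitz condition

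$$\|F'(x)-F'(x^\star)\|\le\int_0^{\|x-x^\star\|}L_0(t)\,dt. \tag{1.4}$$

For nonsmooth equations, superlinear convergence holds when $F$ is semismooth and the generalized Jacobians at the solution are invertible [4], [9], [11]. Kummer [9] showed that Lipschitz continuity of $F$ cannot replace semismoothness. Probabilistic analyses of Newton–type methods go back to Smale [12], and smoothed iteration bounds for the Gauss–Newton method appear in [5].

All of the local theorems just mentioned constrain $F'$ at every point near the solution. Even in (1.4) the average is taken only in the radial variable, after a supremum over each sphere. A tiny region where $F'$ behaves badly therefore limits the convergence ball, however unlikely the iterates are to visit it. We ask whether the supremum of $\|F''\|$ can be replaced by its mean over a volume.

The difficulty is that (1.3) is deterministic. Even when the solution and the starting point are random, a later iterate can be concentrated on a very small set. We show that bounded variation of $F'$ is exactly the mean regularity that prevents this from destroying convergence. Our results are the following.

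1. For zero residual and full rank solutions, the classical radius $1/(bL)$ is valid for most solutions with $L$ the *mean* of $\|F''\|$, up to a factor polynomial in $n$ (Theorem 6). There is a version for one fixed starting point (Theorem 8). Almost every such solution attracts a set of density one (Theorem 9). Neither continuity nor invertibility of $F'$ near the solution is assumed.
2. No weaker mean modulus of continuity suffices, already for $m=n=1$ (Theorem 11). In the pointwise theory, by contrast, every modulus of continuity suffices.
3. For nonzero residual, in the model (3.1) below, we bound the fraction of solutions for which the error estimate fails within $T$ steps (Theorem 6). The bound grows linearly in $T$, and this growth is unavoidable (Theorem 13). For general $F$ we do not claim convergence of the infinite sequence in this case.
4. When $n^4bLr$ is small, most zero residual problems for a piecewise affine map with $N$ pieces are solved exactly in about $\log_2\log_2(nN)$ steps (Corollary 15).

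It is known that a function of bounded variation is Lipschitz on the sets where the maximal function of its derivative is bounded [1], [3]. Crippa and De Lellis [6] used such estimates for flows of Sobolev vector fields, where a bound on the compression of volume is part of the hypotheses. For (1.3) no such bound is available in advance. We prove one by induction, together with the error estimate.

## 2. Preliminaries

Vector norms are Euclidean and matrix norms are spectral. We write $U(x,\rho)$ for a closed ball and $|E|$ for Lebesgue measure. A *fraction* of a set is a ratio of Lebesgue measures. Put $J=F'$ and

$$R(x,z)=F(z)-F(x)-J(x)(z-x).$$

A point $x$ is *ordinary* if $F$ is differentiable at $x$ and the mean of $\|J-J(x)\|$ over $U(x,\rho)$ tends to $0$ with $\rho$. Almost every point of $D$ is ordinary.

**Definition 1.** Let $\mu$ be a finite Borel measure on $D$. We say that $F'$ satisfies the *Lipschitz condition in the mean with majorant $\mu$* if, for every unit vector $u$, the distributional derivative $\partial_uJ$ is a matrix valued measure and

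$$\|\partial_uJ(E)\|\le\mu(E)\qquad\text{for all Borel sets }E\subseteq D. \tag{2.1}$$

A majorant exists exactly when $F'$ has finite total variation. Locally, this is equivalent to

$$\int\|F'(x+u)-F'(x)\|\,dx=O(\|u\|), \tag{2.2}$$

see [1]. If $F''$ is integrable, we may take $d\mu=\|F''\|\,dx$. If $F$ is piecewise affine, we may take surface measure on the interfaces, weighted by the norm of the jump of $F'$.

Extend $\mu$ by zero outside $D$, and define its maximal function

$$M(x)=\sup_{\rho>0}\frac{\mu(U(x,\rho))}{|U(x,\rho)|}.$$

**Definition 2.** We say that $F'$ satisfies the *center–Lipschitz condition in the mean* at an ordinary point $x_0$, with constant $L_0$, if it has a majorant for which $M(x_0)\le L_0$.

These conditions can hold with small constants when (1.4) fails at most points.

**Example 1.** Let $m=n\ge2$ and let $\varepsilon>0$ be small. In the open unit cube $Q$ choose disjoint balls $U(a_i,\rho_i)$ with dense union and $\sum\rho_i^{n-1}\le\varepsilon$. Fix a smooth map $\gamma$, supported in the open unit ball, with $\gamma(x)=x$ near $0$. Define on $\mathbb R^n$

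$$F(x)=x-\sum_i\rho_i\,\gamma\big((x-a_i)/\rho_i\big).$$

Then $F$ is Lipschitz and $\int\|F''\|=O(\varepsilon)$. Let $\Omega$ consist of the points of $Q$ outside the balls at which $F'=I$, so that $|\Omega|=1-O(\varepsilon)$. Every $x^\star\in\Omega$ is a limit of centers $a_i$, and $F'(a_i)=0$. Thus (1.4) fails at every $x^\star\in\Omega$, and none of these points has a convergence ball.

We shall use three lemmas.

**Lemma 3.** [15] *Let $A,B\in\mathbb R^{m\times n}$ and $\operatorname{rank}A=n$. If $\|A^+\|\le b$ and $\|B-A\|\le1/(2b)$, then $\operatorname{rank}B=n$ and $\|B^+\|\le2b$. Whenever $\operatorname{rank}B=n$,*

$$\|B^+-A^+\|\le2\|A^+\|\,\|B^+\|\,\|B-A\|,\qquad \|BB^+-AA^+\|\le(\|A^+\|+\|B^+\|)\,\|B-A\|.$$

**Lemma 4.** [13] *There is an absolute constant $C_0\ge1$ such that*

$$|\{M>\lambda\}|\le C_0\,n\,\mu(D)/\lambda\qquad(\lambda>0).$$

This is stated in [13] for integrable functions. It passes to finite measures by mollification and Fatou's lemma.

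The third lemma is a form of the pointwise inequalities in [1], [3]. We include a proof in order to record the dependence on $n$.

**Lemma 5.** *Assume (2.1). Let $x,x'$ be ordinary points with $M(x),M(x')\le\lambda$. Put $d=\|x'-x\|$, and assume $U(x,(n+1)d)\subset D$. Then*

$$\|J(x')-J(x)\|\le5n^2\lambda\,d,\qquad\|R(x,x')\|\le5n^2\lambda\,d^2. \tag{2.3}$$

*Proof.* Assume $d>0$, and put $\rho=nd$. Let $\langle\cdot\rangle$ denote the mean over $u\in U(0,1)$. Set $F_\rho(w)=\langle F(w+\rho u)\rangle$ and $J_\rho(w)=\langle J(w+\rho u)\rangle$, so that $F_\rho'=J_\rho$.

For $0<\sigma<t\le\rho$, integration along rays gives

$$\big\langle\|J(x+tu)-J(x+\sigma u)\|\big\rangle\le\int_\sigma^t\frac{\mu(U(x,s))}{|U(x,s)|}\,ds\le\lambda t.$$

This is immediate for smooth $J$, and follows in general by mollification. Letting $\sigma\to0$, we get $\langle\|J(x+tu)-J(x)\|\rangle\le\lambda t$. Since $\langle u\rangle=0$,

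$$F_\rho(x)-F(x)=\int_0^\rho\big\langle(J(x+tu)-J(x))\,u\big\rangle\,dt.$$

Consequently,

$$\|J_\rho(x)-J(x)\|\le\lambda\rho,\qquad\|F_\rho(x)-F(x)\|\le\lambda\rho^2/2. \tag{2.4}$$

The same bounds hold at $x'$.

For $w$ on the segment $[x,x']$ we have $U(w,\rho)\subseteq U(x,\rho+d)$, and so

$$\frac{\mu(U(w,\rho))}{|U(w,\rho)|}\le\Big(1+\frac1n\Big)^n\lambda<3\lambda.$$

Hence $J_\rho$ is $3\lambda$–Lipschitz on the segment. Combining this with (2.4), we obtain

$$\|J(x')-J(x)\|\le(2n+3)\lambda d,\qquad\|R(x,x')\|\le\big(n^2+n+\tfrac32\big)\lambda d^2,$$

which imply (2.3). □

## 3. Local convergence analysis of method (1.3)

We consider a family of problems indexed by their solutions. Fix $h\in\mathbb R^n$ and $v\in\mathbb R^m$. For a point $x^\star$ at which $F'$ has rank $n$, set

$$y=F(x^\star)+\nu(x^\star),\qquad\nu(x^\star)=\big(I-F'(x^\star)F'(x^\star)^+\big)v,\qquad x_0=x^\star+h. \tag{3.1}$$

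Then $x^\star$ solves (1.1), with a residual of norm at most $\|v\|$. The choice $v=0$ gives the zero residual problems. When $m=n$, the residual is always zero.

**Theorem 6.** *Let $F:D\to\mathbb R^m$ be locally Lipschitz, and let $F'$ satisfy the Lipschitz condition in the mean with majorant $\mu$. Let $r>0$, and let $\Omega$ be a Borel set with $0<|\Omega|<\infty$. Assume that, for every $x^\star\in\Omega$, the matrix $F'(x^\star)$ exists and has rank $n$, and*

$$\|F'(x^\star)^+\|\le b,\qquad U(x^\star,5nr)\subset D.$$

*Set*

$$L=\mu(D)/|\Omega|,\qquad K=360\,C_0.$$

*Let $\|h\|\le r$ and $\|v\|\le c$, and apply method (1.3) to the problems (3.1).*

*(a) If $c=0$, then for all $x^\star\in\Omega$ outside a fraction $8Kn^4bLr$, the sequence $\{x_k\}$ is well defined and*

$$\|x_k-x^\star\|\le2^{\,1-2^k}\,r\qquad\text{for all }k\ge0. \tag{3.2}$$

*(b) Let $T\ge1$ be an integer. For all $x^\star\in\Omega$ outside a fraction $4Kn^4bL\,(r+bcT)$, the iterates $x_0,\dots,x_T$ are well defined and*

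$$\|x_k-x^\star\|\le2^{-k}\,r\qquad(0\le k\le T). \tag{3.3}$$

*(c) More generally, let $\theta_k\in(0,\frac12]$, $r_0=r$ and $r_{k+1}=\theta_kr_k$. The iterates are well defined and satisfy $\|x_k-x^\star\|\le r_k$ for $0\le k\le T$, outside a fraction*

$$Kn^4bL\sum_{k=0}^{T-1}\frac{r_k+bc}{\theta_k}. \tag{3.4}$$

*Proof.* We first prove (c). Write $z$ for $x^\star$, regard the iterates as Borel functions $x_k(z)$, and put $e_k(z)=x_k(z)-z$.

We construct Borel sets $\Omega=G_0\supseteq G_1\supseteq\cdots$ such that $x_k$ is defined on $G_k$ and

$$\|e_k(z)\|\le r_k,\qquad\|e_k(z')-e_k(z)\|\le\frac{\|z'-z\|}{2n}\qquad(z,z'\in G_k). \tag{3.5}$$

Both estimates hold for $k=0$, because $e_0=h$. Assume that they hold for some $k$. Define

$$\eta=\frac{\theta_k}{24n},\qquad\Lambda=\frac{\eta}{b\,(r_k+bc)},\qquad\lambda_k=\frac{\Lambda}{5n^2}. \tag{3.6}$$

Let $E_k$ be the set of ordinary points at which $M\le\lambda_k$, and put

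$$G_{k+1}=\{z\in G_k:\ z\in E_k\ \text{ and }\ x_k(z)\in E_k\}.$$

*The measure removed.* By (3.5), the map $z\mapsto x_k(z)$ is injective on $G_k$, and its inverse has Lipschitz constant at most $(1-\frac1{2n})^{-1}$. Thus, for every Borel set $E$,

$$|\{z\in G_k:\ x_k(z)\in E\}|\le\Big(1-\frac1{2n}\Big)^{-n}|E|\le2|E|. \tag{3.7}$$

Using (3.7), Lemma 4 and (3.6), we get

$$|G_k\setminus G_{k+1}|\le3\,|D\setminus E_k|\le\frac{3C_0n\,\mu(D)}{\lambda_k}=Kn^4b\,\mu(D)\,\frac{r_k+bc}{\theta_k}. \tag{3.8}$$

*The error of the next iterate.* Lemma 5 applies to any two points of $E_k$ that lie within $r$ of $\Omega$ and within $2r$ of each other, since $r+2(n+1)r\le5nr$. For such points the constant in (2.3) is $\Lambda$.

Let $z\in G_{k+1}$ and $x=x_k(z)$. Then $b\|J(x)-J(z)\|\le b\Lambda r_k\le\eta\le\frac12$. By Lemma 3, $J(x)$ has rank $n$ and $\|J(x)^+\|\le2b$. So $x_{k+1}(z)$ is defined, and (1.3) gives the identity

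$$e_{k+1}(z)=J(x)^+\big(R(x,z)+\nu(z)\big). \tag{3.9}$$

Since $J(z)^+\nu(z)=0$, we obtain

$$\begin{aligned}\|e_{k+1}(z)\|&\le\|J(x)^+\|\,\|R(x,z)\|+\|J(x)^+-J(z)^+\|\,c\\&\le2b\Lambda r_k^2+4b^2\Lambda c\,r_k\le4\eta\,r_k\le r_{k+1}.\end{aligned} \tag{3.10}$$

*The dependence on the solution.* Let $z,z'\in G_{k+1}$, and put $x=x_k(z)$, $x'=x_k(z')$, $d=\|z'-z\|$. If $d\ge r_k$, then (3.10) gives

$$\|e_{k+1}(z')-e_{k+1}(z)\|\le8\eta\,d\le d/(2n).$$

Suppose that $d<r_k$. By (3.5), $\|x'-x\|\le2d$. Direct expansion shows that

$$\begin{aligned}R(x',z')-R(x,z)={}&(J(z)-J(x))(z'-z)+(J(x)-J(x'))(z'-x')\\&+R(z,z')-R(x,x').\end{aligned}$$

All four points belong to $E_k$. Therefore

$$\|R(x',z')-R(x,z)\|\le\Lambda\,(r_kd+2r_kd+d^2+4d^2)\le8\Lambda r_kd.$$

Lemmas 3 and 5 also give

$$\|J(x')^+-J(x)^+\|\le16b^2\Lambda d,\qquad\|\nu(z')-\nu(z)\|\le2b\Lambda cd.$$

Inserting these bounds in (3.9), and using $b\Lambda r_k\le\frac12$, we find

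$$\begin{aligned}\|e_{k+1}(z')-e_{k+1}(z)\|&\le16b^2\Lambda d\,(\Lambda r_k^2+c)+2b\,(8\Lambda r_kd+2b\Lambda cd)\\&\le(24\,b\Lambda r_k+20\,b^2\Lambda c)\,d\le24\eta\,d\le\frac d{2n}.\end{aligned}$$

Thus (3.5) holds for $k+1$. Summing (3.8) over $k<T$ proves (c).

For (b), take $\theta_k=\frac12$. For (a), take $\theta_k=2^{-1-2^k}$. Then $r_k=2^{1-k-2^k}r$ and $\sum_{k\ge0}r_k/\theta_k=8r$, and (3.2) holds on $\bigcap_kG_k$. □

**Remark 7.** If $F'$ is Lipschitz with constant $\ell$, the conditions in [2], [10] require $b\ell r$ and $b^2\ell c$ to be small. The same two products occur in Theorem 6, with the mean $L$ in place of $\ell$. The constants do not depend on $m$. We do not claim that the power $n^4$ is optimal.

By Fubini's theorem, the bounds remain valid as probabilities when $x^\star$ is uniform on $\Omega$ and the pair $(h,v)$ is random and independent of $x^\star$. The exceptional set must be allowed to depend on $h$, as Example 1 shows.

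The next result keeps the starting point fixed and varies the data. Its rank and center conditions are imposed at the starting point only.

**Theorem 8.** *Let $F$ be locally Lipschitz, and let $F'$ satisfy the center–Lipschitz condition in the mean at $x_0$ with constant $L_0$. Assume that $F'(x_0)$ has rank $n$, that $\|F'(x_0)^+\|\le b_0$, and that $U(x_0,7nr)\subset D$.*

*Then, for all $x^\star\in U(x_0,r)$ outside a fraction $C_nb_0L_0r$, method (1.3) with $y=F(x^\star)$, started at $x_0$, is well defined and satisfies (3.2). The constant $C_n$ depends only on $n$.*

*Proof.* Take $C_n=16Kn^4(7n)^n$. Replace $D$ by the interior of $U(x_0,7nr)$ and restrict $\mu$ to it, so that $\mu(D)\le(7n)^nL_0|U(x_0,r)|$. Use the parameters from the proof of Theorem 6(a), with $b=2b_0$.

If $L_0>\lambda_0=1/(960n^3b_0r)$, the stated fraction exceeds $1$ and there is nothing to prove. Otherwise $x_0\in E_0$. Put $\Omega=G_1=U(x_0,r)\cap E_0$. By Lemmas 5 and 3, $J$ has rank $n$ and $\|J^+\|\le b$ on $\Omega$.

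The derivation of (3.5) for $k=1$ uses only that $z,z',x,x'\in E_0$, that $\|e_0\|\le r$, and that $\|x'-x\|\le2d$. These facts hold with $x=x'=x_0$. The induction then continues unchanged. The total measure removed from $U(x_0,r)$ is at most $8Kn^4br\,\mu(D)$, which gives the result. □

We now pass to the behavior near an individual solution.

**Theorem 9.** *Let $F$ be locally Lipschitz, and let $F'$ have locally bounded variation. For almost every $x^\star$ at which $F'(x^\star)$ has rank $n$, the following holds with $y=F(x^\star)$.*

*For all $x_0\in U(x^\star,r)$, outside a fraction that is $O(r\log^2(1/r))$ as $r\to0$, method (1.3) is well defined and*

$$\|x_k-x^\star\|\le2^{\,2-2^k}\,\|x_0-x^\star\|\qquad\text{for all }k\ge0. \tag{3.11}$$

*Proof.* The full rank points form a countable union of Borel sets $\Omega$, each relatively compact in $D$ and with $\|J^+\|$ bounded on it. Fix such a set of positive measure, and replace $D$ by a relatively compact neighborhood of $\overline\Omega$.

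Let $p_j(z)$ be the fraction of $h\in U(0,2^{-j})$ for which the conclusion of Theorem 6(a) fails with $x^\star=z$ and $r=2^{-j}$. That theorem and Fubini's theorem give $\int_\Omega p_j=O(2^{-j})$. Hence $\sum_{j\ge1}2^jj^{-2}p_j$ is integrable on $\Omega$, and $p_j(z)=O(j^22^{-j})$ for almost every $z\in\Omega$.

On the shell $2^{-j-1}<\|h\|\le2^{-j}$, estimate (3.2) implies (3.11). Summing over the shells that meet $U(0,r)$ completes the proof. □

**Remark 10.** If $n=1$, or if $F''$ is locally in $L^p$ with $p>n$, then $F'$ is differentiable almost everywhere. A center–Lipschitz condition then holds at almost every point, and the classical argument applies. Example 1 shows that this reduction is impossible in general when $n\ge2$.

## 4. Sharpness of the results

A continuously differentiable map needs no particular modulus of continuity for (1.3) to converge near a full rank zero. One might therefore expect a Hölder bound in (2.2) to suffice, with a lower order of convergence. In fact, every weakening of the order in (2.2) permits complete failure.

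**Theorem 11.** *Let $\omega:(0,\infty)\to(0,\infty)$ be non–decreasing, with $\omega(t)/t\to\infty$ as $t\to0$. There is a non–decreasing Lipschitz function $F:\mathbb R\to\mathbb R$, equal to the identity outside $(0,1)$, such that:*

*(a) $\int_{\mathbb R}|F'(x+t)-F'(x)|\,dx\le\omega(t)$ for all $t>0$;*

*(b) wherever $F'$ exists, it belongs to $\{0\}\cup[\frac34,\frac54]$;*

*(c) for almost every $(x_0,y)\in\mathbb R\times(0,1)$, method (1.3) breaks down after finitely many steps.*

*Proof.* For integrable $f$, define the seminorm

$$[f]=\sup_{t>0}\frac1{\omega(t)}\int_{\mathbb R}|f(x+t)-f(x)|\,dx.$$

The integral is at most $\min\{t\operatorname{Var}f,\ 2\|f\|_1\}$. The hypothesis on $\omega$ therefore gives

$$\sup_i\operatorname{Var}f_i<\infty\ \text{ and }\ \|f_i\|_1\to0\quad\Longrightarrow\quad[f_i]\to0. \tag{4.1}$$

*Step 1: a perturbation that concentrates the next iterate.* Let $I$ be a compact interval and $0<\delta<\frac12$. We construct a continuous piecewise affine function $g$, equal to the identity outside $I$, with two properties.

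- We have $|g(x)-x|\le\delta$ and $[g'-1]\le\delta$, and every slope lies in $\{0\}\cup[1-\delta,1+\delta]$.
- For $x\in I$ outside a set of measure at most $\delta$, the point
$$\Phi_g(x)=x+\frac{x-g(x)}{g'(x)}$$
is defined and is interior to an interval on which $g$ is constant.

Choose a closed interval $I'$ in the interior of $I$ with $|I\setminus I'|\le\delta/2$. For $\kappa>0$, the function

$$u(d)=d\,\big(1-\log(d/\kappa)\big)$$

has a strict maximum at $d=\kappa$, and satisfies $u(d)=d\,(1+u'(d))$. Divide $I'$ into equal intervals of length $\ell\ll\kappa$. Choose $d_-<\kappa<d_+$ with $d_+-d_-=\ell$ and $u(d_-)=u(d_+)$.

On each interval $[a,a+\ell]$ of the division, set

$$p=a+d_+,\qquad g(x)=x-u(p-x).$$

These pieces join continuously. Inside each of them $g'(x)=u(p-x)/(p-x)$, and hence

$$\Phi_g(x)=p. \tag{4.2}$$

Extend $g$ affinely over the two components of $I\setminus I'$, fixing the endpoints of $I$.

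On those two components, $g'-1$ is constant and $O(\kappa)$. On $I'$ it is $O(\ell/\kappa)$, with variation $O(1/\kappa)$. Choose first $\kappa$ and then $\ell$ small. By (4.1), we can make $|g(x)-x|$, $|g'-1|$ and $[g'-1]$ all at most $\delta/3$. We can also ensure that the finitely many points $p$ are interior to $I$.

Next replace $g$ by $g\circ s$. Here $s$ is continuous, equals $p$ on each $[p-\sigma,p+\sigma]$, has slope $1+\delta/4$ on the two adjoining intervals of length $4\sigma/\delta$, and is the identity elsewhere. As $\sigma\to0$, the change in $g'$ has uniformly bounded variation and is supported on a set whose measure tends to zero. By (4.1), its seminorm tends to zero. Outside that set, (4.2) is unchanged. Fix a sufficiently small $\sigma$.

Finally, replace the function by its piecewise affine interpolant on a fine partition containing all its break points. As the mesh tends to zero, the derivatives converge uniformly off the nodes, and their variations remain bounded. So (4.1) applies once more, and the values in (4.2) stay inside $(p-\sigma,p+\sigma)$. This gives the required $g$.

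*Step 2: piecewise affine equations.* Let $\mathcal P$ be the class of continuous piecewise affine functions that equal the identity outside $(0,1)$ and have all slopes in $\{0\}\cup(\frac34,\frac54)$. Each comes with a finite set of nodes, containing $0$, $1$ and all its break points. Fix a probability measure $\mathbb P$ with positive density on the set $\mathbb R\times(0,1)$ of pairs $(x_0,y)$.

Let $F\in\mathcal P$. Every iterate $x_k$ with $k\ge1$ is the value of one of finitely many nonconstant affine functions of $y$. For almost every pair, therefore, the solution $z$ of $F(z)=y$ is unique, $x_0\ne z$, and neither $z$ nor any iterate is a node.

A step from $x\ne z$ multiplies $x-z$ by

$$1-\frac{F(x)-F(z)}{(x-z)\,F'(x)}\in\Big(-\frac23,\,1\Big).$$

Since only finitely many iterates are possible, the sequence either reaches $z$ or enters the interior of a flat piece. Let $S(F)$ be the set of pairs for which it reaches $z$.

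Call a function $H$ *$\delta$–close* to $F$ if:

- $|H-F|\le\delta$ everywhere, and $H=F$ on the flat pieces of $F$;
- off the nodes of $F$, the derivative $H'$, wherever it exists, is either zero or within $\delta$ of $F'$.

Continuity of the Newton formula gives the following fact.

$(\ast)$ Consider a compact set of pairs for which the iterates $x_0,\dots,x_k$ for $F$ are defined and avoid the nodes. As $\delta\to0$, the corresponding iterates for any $\delta$–close $H$, as long as they are defined, tend to them uniformly.

Exhausting by compact sets, we deduce that every sufficiently close $H$ breaks down on all of the complement of $S(F)$, except for a set of arbitrarily small probability.

*Step 3: reducing the set of successful pairs.* Let $F\in\mathcal P$ and $\varepsilon>0$. We claim that there is a $G\in\mathcal P$ which is $\varepsilon$–close to $F$, agrees with $F$ at the nodes of $F$, and satisfies

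$$[G'-F']\le\varepsilon,\qquad\mathbb P(S(G))\le\tfrac45\,\mathbb P(S(F))+\varepsilon. \tag{4.3}$$

For a pair in $S(F)$, let $w$ be the last iterate different from $z$. Cut the non–flat pieces in $[0,1]$ into short closed cells. Select each cell independently with probability $\frac12$, and let $A$ be the union of the selected cells.

For almost every pair, neither $w$ nor $z$ is an endpoint of a cell. If they do not lie in the same cell, the event $\{z\in A,\ w\notin A\}$ has probability at least $\frac14$. For sufficiently short cells, we can therefore fix $A$ so that

$$S'=\{(x_0,y)\in S(F):\ z\in A,\ w\notin A\}$$

satisfies $\mathbb P(S')\ge\frac15\mathbb P(S(F))$.

On each selected cell put $G=F\circ g$, with $g$ given by Step 1 for that cell. Elsewhere put $G=F$. For small $\delta$, all the requirements other than the last inequality in (4.3) are satisfied.

Now apply $(\ast)$, discarding a set of pairs whose probability tends to zero with $\delta$. The remaining pairs outside $S(F)$ break down for $G$. The remaining pairs in $S'$ either break down, or reach a point near $w$ that lies in the same piece as $w$ and outside $A$. Near that point $G=F$, so the next iterate is exactly $z$.

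Since $y=F(z)$ and $F$ is affine on the cell containing $z$, the following iterate is

$$z+\frac{F(z)-F(g(z))}{F'(z)\,g'(z)}=\Phi_g(z).$$

By Step 1, this point is interior to a flat piece of $G$, except for another set of pairs whose probability tends to zero with $\delta$. This proves (4.3).

*Step 4: the limit.* Start with $F_0(x)=x$, and obtain $F_{j+1}$ from $F_j$ by Step 3, with a parameter $\varepsilon_j$. Keep all previous nodes, and add new ones so that the mesh in $[0,1]$ tends to zero.

Once $F_j$ is known, use Step 2 to choose $\delta_j\in(0,1]$ such that every function $\delta_j$–close to $F_j$ breaks down with probability at least $1-\mathbb P(S(F_j))-2^{-j}$. Then take $\varepsilon_j=2^{-j-1}\min_{i\le j}\delta_i$. Thus $\sum_{i\ge j}\varepsilon_i\le\delta_j$, and (4.3) gives $\mathbb P(S(F_j))\to0$.

The functions $F_j$ converge uniformly to a non–decreasing Lipschitz function $F$. Their derivatives converge boundedly almost everywhere, so $[F'-1]\le\sum\varepsilon_j\le1$. This is (a).

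Suppose that $F'(x)$ exists at some $x\in[0,1]$. Choose nested closed pieces $I_j$ of $F_j$ in $[0,1]$ that contain $x$. Since $F=F_j$ at the endpoints of $I_j$, the derivative $F'(x)$ is the limit of the slopes of $F_j$ on $I_j$. It is therefore either zero, or within $\sum_{i\ge j}\varepsilon_i$ of the slope on $I_j$ for every $j$. This proves (b), and shows that $F$ is $\delta_j$–close to $F_j$ for all $j$. The choice of $\delta_j$ now gives (c). □

**Remark 12.** Since $\int_0^1F'=1$, the full rank points occupy at least $\frac45$ of $(0,1)$. By (c) and a change of variables, almost every one of them attracts only a null set of starting points.

For a concave modulus $\omega$, either $\omega(t)=O(t)$ or $\omega(t)/t\to\infty$. Thus a bound $O(\omega(\|u\|))$ in (2.2) guarantees the conclusion of Theorem 9 if and only if $\omega(t)=O(t)$. The choice $\omega(t)=t\log(2+1/t)$ gives a counterexample whose derivative belongs locally to the fractional Sobolev space $W^{s,1}$ for every $s<1$.

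We turn to the two terms in Theorem 6(b). The term $bLr$ has the right order.

**Example 2.** Let $m=n=1$ and $D=\mathbb R$, with $F'=0$ on $(0,r)$ and $F'=1$ outside $[0,r]$. Take $\Omega=(-a,0)$ with $a\ge r$, and $h=r$. Then $b=1$ and $L=2/a$. The method breaks down at $x_0$ for a fraction $r/a=bLr/2$ of the solutions.

The term $b^2LcT$ also has the right order, even for smooth maps of full rank everywhere.

**Theorem 13.** *There is an absolute constant $C_1$ with the following property. Let $0<\kappa\le\frac12$, and let $T\ge1$ be an integer. For all sufficiently small $r>0$, there are a smooth map $F:\mathbb R^2\to\mathbb R^3$, and $D,\Omega,h,v$ satisfying the hypotheses of Theorem 6 with*

$$b=c=1,\qquad L\le C_1\kappa,$$

*such that one of $x_1,\dots,x_{T+1}$ lies outside $U(x^\star,r)$ for a fraction at least $\frac1{30}\min\{1,\kappa T\}$ of the points $x^\star\in\Omega$.*

*Proof.* Let $Q=[0,1]^2$ and $e=(1,0)$, and let $D_0$ be the open disc of radius $12$ about the origin. For a smooth function $\Psi$ on $\mathbb R^2$, set

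$$F(x)=\big(x,\ r^2\Psi(x/r)\big),\qquad\Omega=rQ,\quad D=rD_0,\quad h=re,\quad v=(0,0,1).$$

We may take $b=c=1$ and $L=\int_{D_0}\|\Psi''\|$.

Write $x=rX$ and $x^\star=rZ$. Then

$$F'(x)^+=\big(I+O(r^2)\big)\,\big[\,I\ \ \ r\nabla\Psi(X)\,\big],\qquad\nu(x^\star)=\frac{(-r\nabla\Psi(Z),\,1)}{1+r^2\|\nabla\Psi(Z)\|^2}.$$

As $r\to0$ with $\Psi$ fixed, any fixed number of rescaled iterates therefore converge, uniformly in $Z\in Q$, to those of

$$X_0=Z+e,\qquad X_{k+1}=Z+\nabla\Psi(X_k)-\nabla\Psi(Z). \tag{4.4}$$

It suffices to find a $\Psi$ with $\int_{D_0}\|\Psi''\|=O(\kappa)$ for which $\max_{k\le T+1}\|X_k-Z\|\ge3$ on the required fraction of $Q$.

Fix a smooth function $\beta$, supported in the open unit disc, with $\beta(X)=-\|X\|^2/2$ for $\|X\|\le\frac12$. Divide $[0,2]\times[0,1]$ into squares of side $2\rho$, where $1/(2\rho)$ is an integer and $3\rho<\kappa^T$. Select each square independently with probability $\kappa$. Summing over the centers $p$ of the selected squares, put

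$$\Psi_1(X)=\frac\kappa2\|X\|^2+\sum_p\rho^2\,\beta\big((X-p)/\rho\big).$$

For almost every $Z\in Q$, the points $Z$ and $Z+\kappa^ke$, $0\le k<T$, lie inside distinct squares. Let $B$ be the set of those $Z$ for which, for some $k<T$:

- the squares containing $Z$ and $Z+\kappa^je$, $0\le j<k$, are not selected;
- the point $Z+\kappa^ke$ lies within $\rho/2$ of the center $p$ of a selected square.

Each such inner disc occupies a fraction $\pi/16$ of its square. The expected measure of $B$ is therefore

$$\frac\pi{16}\sum_{k=0}^{T-1}\kappa(1-\kappa)^{k+1}\ge\frac\pi{64}\min\{1,\kappa T\}.$$

With probability tending to one as $\rho\to0$, at most $\kappa/\rho^2$ squares are selected. Hence we can fix a small $\rho$ and a selection such that

$$|B|\ge\tfrac1{25}\min\{1,\kappa T\},\qquad\int_{D_0}\|\Psi_1''\|=O(\kappa),\qquad\rho\,\|\nabla\beta\|_\infty\le1.$$

For $Z\in B$, iteration (4.4) with $\Psi=\Psi_1$ gives $X_j=Z+\kappa^je$ for $j\le k$, and then

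$$X_{k+1}=Z+\kappa^{k+1}e-(X_k-p)=p-(1-\kappa)\kappa^ke. \tag{4.5}$$

These values belong to a finite set $\mathcal C$ that does not depend on $Z$. Also $\|X_{k+1}-Z\|\le1$.

Fix a smooth function $\gamma$, supported in the unit disc, with $\nabla\gamma(0)=5e$, and define

$$\Psi(X)=\Psi_1(X)+\sum_{a\in\mathcal C}\sigma\,\gamma\big((X-a)/\sigma\big).$$

For small $\sigma$ the added terms have disjoint supports. Each contributes $O(\sigma)$ to $\int\|\Psi''\|$, so this integral over $D_0$ remains $O(\kappa)$.

Remove from $B$ those $Z$ for which $Z$, or some $Z+\kappa^je$ with $j<T$, lies in one of these supports. For small $\sigma$, the remaining set has measure at least $\frac1{30}\min\{1,\kappa T\}$. On it, (4.5) still holds, and

$$\|X_{k+2}-Z\|\ge5-\kappa\|X_{k+1}-Z\|-\rho\|\nabla\beta\|_\infty\ge3.$$

Since $k+2\le T+1$, the proof is complete. □

**Remark 14.** Fix $n$, and suppose that $bLr$ and $b^2cL$ are small. Theorem 6(b) gives, for most solutions, an error exponentially small in $1/(b^2cL)$. Theorem 13 shows that its estimate cannot in general be continued beyond order $1/(b^2cL)$ steps. The construction uses the fixed vectors $h$ and $v$. We leave open whether averaging over them can remove the factor $T$.

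## 5. Applications

We apply Theorem 6 to continuous piecewise affine maps. Method (1.3) terminates once an iterate lies inside the piece containing the solution, but with many pieces this neighborhood can be extremely small. The following result counts the steps needed to reach it. Pieces outside $\Omega$ are allowed to be singular.

**Corollary 15.** *Assume the hypotheses of Theorem 6. Suppose that $D$ is covered by $N$ convex polyhedra, on each of which $F$ is affine, and that $\Omega$ is a subset of a ball of radius $r'\ge r$ filling at least half of its volume. Let $0<\delta<1$.*

*(a) If $c=0$, then outside a fraction $\delta+8Kn^4bLr$ of $\Omega$, the method reaches $x^\star$ exactly in at most*

$$1+\big\lceil\log_2\log_2(4nN/\delta)\big\rceil$$

*steps.*

*(b) For any $c\ge0$, put $T=\lceil\log_2(2nN/\delta)\rceil$. Outside a fraction $\delta+4Kn^4bL(r+bcT)$ of $\Omega$, the method reaches $x^\star$ exactly in at most $T+1$ steps.*

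*Proof.* Let $B$ be the ball, and put $\varepsilon=\delta r'/(2nN)$. For each polyhedron $P$, the convex set $P\cap B$ has surface area at most that of $B$, which is $n|B|/r'$. The points of $P\cap B$ within $\varepsilon$ of $\partial P$ thus have measure at most $\varepsilon n|B|/r'$. The sum of these measures over all pieces is at most $\delta|B|/2\le\delta|\Omega|$.

For every other $x^\star\in\Omega$, the ball $U(x^\star,\varepsilon)$ is interior to one piece. If $x_k$ belongs to this ball, then $R(x_k,x^\star)=0$ and $J(x_k)=J(x^\star)$, so (3.9) gives $x_{k+1}=x^\star$. The two assertions now follow from (3.2) and (3.3). □

For instance, a feedforward network with $W$ rectified linear units is affine on at most $2^W$ convex polyhedra, one for each activation pattern. Under the hypotheses of part (a), the number of steps is at most $2+\log_2\big(W+\log_2(4n/\delta)\big)$.

We close by comparing the two kinds of analysis on the map of Section 2.

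**Example 3.** In Example 1 we may take $D=\mathbb R^n$, $b=1$ and $L=O(\varepsilon)$. The largest convergence ball about each $x^\star\in\Omega$ has radius zero, so no theorem asserting convergence from a whole ball can apply. Nevertheless, for each displacement $h$ with $\|h\|\le1$, Theorem 6(a) gives

$$\|x_k-x^\star\|\le2^{\,1-2^k}\qquad(k\ge0)$$

for all $x^\star\in\Omega$ outside a fraction $O(\varepsilon)$, with $n$ fixed.
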